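# Suboptimality of Decode and Forward in Gaussian Two-Hop Wiretap Channels with a Freely Switching Half-Duplex Relay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decode and Forward (DF) achieves the capacity of physically degraded relay channels, and is therefore used as the benchmark for secure two-hop relaying. We show that its optimality can fail once secrecy is required. We consider a trusted relay overheard by a degraded eavesdropper, under the weak secrecy criterion. First, for finite-alphabet two-hop channels and for the Gaussian half-duplex channel, we find a single-letter formula for the largest secrecy rate of all DF codes. These are the codes in which the relay acts only on reliably decoded data and private randomness. Then we consider the Gaussian channel with symbol-wise switching and block power constraints. For all positive powers and gains with the eavesdropper weaker than the destination, its secrecy capacity strictly exceeds this rate. In the better code, the source sends an undecodable preview of its next codeword, and the relay uses it to bias its listening schedule. We do not quantify this Gaussian gain. For finite-alphabet two-hop channels, we show that the ratio of secrecy capacity to the best DF rate is at most two and can approach two. Finally, for the degraded Gaussian relay channel with a direct link and a degraded eavesdropper, we find the limit of the secrecy capacity at large relay power. There the ratio is unbounded.

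## I. Introduction

A wireless transmission can be heard by receivers for which it was not intended, so confidentiality is a basic concern in network design. Shannon [1] gave the problem its information theoretic form. Wyner [2] showed that channel noise can replace a secret key when the eavesdropper's channel is degraded, and the Gaussian case was solved in [3]. Csiszár and Körner [4] treated general broadcast channels. For a degraded channel with input $X$, legitimate output $Y$ and eavesdropper output $Z$, the secrecy capacity is
$$\max_{p(x)}\; I(X;Y)-I(X;Z). \tag{1}$$

When the destination is out of range, the source needs a relay. The corresponding basic result is due to Cover and El Gamal [5]: if the destination's signal is a physically degraded version of the relay's, then Decode and Forward (DF) achieves capacity. This covers two-hop half-duplex channels, where the best relay switches between listening and transmitting symbol by symbol [6], [7].

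Lai and H. El Gamal [8] combined the two models in the relay-eavesdropper channel. They derived secrecy rates for DF and several other strategies. Further rates for degraded Gaussian channels appear in [9], and a class with orthogonal components is studied in [10]. Lee and Khisti [11] showed for a diamond network how delivering dummy randomness to the relays uses up first-hop rate. Mirzaee and Akhlaghi [12] computed the secrecy capacity of Amplify and Forward relaying in the Gaussian two-hop half-duplex channel. They compared it with DF, which they regard as optimal because the channel is degraded. For their fixed schedule DF is indeed optimal, since the two hops decouple. To our knowledge, it has not been decided whether degradedness itself suffices.

In this paper we show that it does not, even in the channel of [12], once the schedule is left free. Our results, all for weak secrecy, are as follows.

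1. We determine the best secrecy rate $C_{DF}$ of the whole class of DF codes. The result covers finite-alphabet and Gaussian half-duplex two-hop channels with a degraded eavesdropper (Theorem 1).
2. In the Gaussian channel with block power constraints, the secrecy capacity $C_s$ strictly exceeds $C_{DF}$ whenever all powers and gains are positive and the eavesdropper is weaker than the destination (Theorem 2).
3. For the channels of Theorem 1, $C_s\le 2C_{DF}$. Finite-alphabet examples show that the constant is sharp (Theorem 3).
4. For the degraded Gaussian relay channel of [5] with a degraded eavesdropper, we find the limit of $C_s$ at large relay power. The ratio $C_s/C_{DF}$ is unbounded over this family (Theorem 4).

The idea behind Theorem 2 is simple. The source would like to know when the relay listens, so as not to waste energy. But shared randomness that the eavesdropper resolves must be replenished over the first hop. We prove that the best DF code therefore keeps part of the schedule private, and wastes some source energy. A preview of amplitude $\sigma$ lets the relay recover a share of order $\sigma$ of this energy. Its cost in power and leakage is only of order $\sigma^2$, because the relay's receiver noise masks it.

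Several ingredients are borrowed. Superposition coding to save dummy randomness appears in [13]. Signalling future actions through present ones is studied in [14], and receiver noise as a resource for two-party cryptography goes back to [15]. The relay selects its codeword with the likelihood encoder [16], [17].

Section II gives the model. Section III contains the two main theorems, with technical steps deferred to the appendices. Section IV examines the size of the loss, and Section V concludes.

Logarithms are natural. The symbols $H$, $h$, $I$ and $D_{KL}$ denote entropy, differential entropy, mutual information and divergence. We write $x^n=(x_1,\dots,x_n)$ and $\{x\}^+=\max\{0,x\}$. The point mass at $x$ is $\delta_x$, and $\mathcal{CN}(0,v)$ is the circularly symmetric Gaussian law of variance $v$.

## II. System Model

The network consists of a source S, a relay R, a destination D and an eavesdropper E. Only R hears S. The channel is memoryless, with law
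$$p(y_r|x_s,x_r)\,p(y_d|x_r)\,p(y_e|y_d). \tag{2}$$
The dependence of the first hop on $x_r$ models a half-duplex constraint or self-interference.

We consider finite alphabets without input costs, and the Gaussian half-duplex channel
$$Y_r=\begin{cases}\sqrt\gamma X_s+Z_r,&X_r=0,\\ \text{erasure},&X_r\ne0,\end{cases}\qquad Y_d=\sqrt\alpha X_r+Z_d,\qquad Y_e=\sqrt\beta X_r+Z_e. \tag{3}$$
The noises are $\mathcal{CN}(0,1)$, and $Z_r$ is independent of $(Z_d,Z_e)$. The gains are fixed and known to all nodes. Every transmitted sequence must satisfy $\|X_s^n\|^2\le nP_s$ and $\|X_r^n\|^2\le nP_r$. We assume $\gamma,P_s,P_r>0$. For $\beta\le\alpha$ we may couple $Z_d$ and $Z_e$ so that (2) holds.

### A. Unrestricted Relaying

The message $W$ is uniform on a set of size $e^{nR}$. Let $\Omega$ consist of $W$ and the source's private randomness, and let $\Theta$ be the relay's independent private randomness. The codeword $X_s^n$ is a function of $\Omega$, and $X_{r,i}$ is a function of $(Y_r^{i-1},\Theta)$.

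A rate is achievable if the error probability at D and $I(W;Y_e^n)/n$ both tend to zero. The supremum of achievable rates is $C_s$.

We use two standard facts. First, if reliable codes of rate $R$ satisfy $\limsup I(W;Y_e^n)/n\le\zeta$, then
$$C_s\ge R-\zeta. \tag{4}$$
To see this, regard one run of a code as one use of a memoryless wiretap channel with input $W$. The direct part of (1) applies, also for general output alphabets [18].

Second, if two observations $O,O'$ agree outside an event $F$, then for any random variable $V$,
$$I(V;O')\le I(V;O)+2\log2+\Pr(F)\,I(V;O'|F). \tag{5}$$
This holds because conditioning on the indicator of $F$ changes a mutual information by at most $\log 2$. In particular, changing a system on an event of vanishing probability changes $I(W;Y_e^n)$ by $o(n)$.

### B. Decode and Forward

A sequence of codes is of *DF type* if there are finite-valued functions $D_1,\dots,D_n$ of $\Omega$, and estimates $\hat D_i$ computed from $(Y_r^{i-1},\Theta)$, such that
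$$X_{r,i}=f_i(\hat D^i,\Theta),\qquad \Pr(\hat D^n\ne D^n)\to0. \tag{6}$$
The supremum of the rates achievable by such codes is $C_{DF}$.

The decoded data may be messages, parts of messages, dummy indices or any functions of them. The relay may randomize its schedule and add artificial noise in any way. Thus (6) includes block Markov DF, partial DF and the noise forwarding of [8].

## III. Secrecy Capacity of Channel

We first determine $C_{DF}$, and then show that an unrestricted relay does better.

### A. Decode and Forward

A *policy* is a law $p(q)p(u|q)p(x_s|u)p(x_r|u)$, where $Q$ and $U$ take values in standard Borel spaces. In the Gaussian case its inputs have finite power, and it is *feasible* if $E|X_s|^2\le P_s$ and $E|X_r|^2\le P_r$. For finite alphabets every policy is feasible. Define
$$A=I(X_s;Y_r|X_r,U)-I(U;Y_e|Q),\qquad B=I(X_r;Y_d|Q)-I(X_r;Y_e|Q).$$
Here $Q$ is public and $U$ is shared by S and R. The remaining randomness of $X_r$ is private to R. Mixing policies, with the choice recorded in $Q$ and $U$, averages $A$, $B$ and the powers.

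**Theorem 1.** *For a finite-alphabet channel (2), and for the Gaussian channel (3) with $\beta\le\alpha$,*
$$C_{DF}=\sup_{\text{feasible policies}}\min\{A,B\}. \tag{7}$$

*Proof:* We prove achievability first and then the converse.

#### 1) The achievability of (7)

Fix a feasible policy, a rate $0<R<\min\{A,B\}$ and $\delta>0$. Put
$$R_J=\{I(U;Y_e|Q)-\delta\}^+,\qquad R_K=\{I(X_r;Y_e|U)-\delta\}^+.$$
The two mutual informations here add up to $I(X_r;Y_e|Q)$. Write $X_s=g(U,G)$, with $G$ independent of $(Q,U,X_r)$.

We use $L$ blocks of length $n$. For $2\le b\le L-1$, let $M_b=(W_b,J_b)$, where $W_b$ is a message of rate $R$ and $J_b$ is a uniform dummy index of rate $R_J$. All other $M_b$ are fixed. Write $M=(M_b)_b$ and $W=(W_b)_b$.

Independently for each block, draw the following from the policy:

- a sequence $Q^n$;
- sequences $U^n(m')$, conditionally on $Q^n$;
- for each $m'$, $e^{nR_K}$ sequences $X_r^n(m',k)$, conditionally on $U^n(m')$.

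Call this collection $\mathcal C_b$. Independently, draw i.i.d. sequences $G_b^n(m)$. Let $\mathcal C$ denote all codebooks together.

In block $b$, the source applies $g$ symbol by symbol to $U^n(M_{b-1})$ and $G_b^n(M_b)$. The relay picks $K_b$ uniformly and sends $X_r^n(M_{b-1},K_b)$.

We first analyze a genie-aided system in which R is told $M_b$ after block $b$. The usual random coding bounds give, with probability tending to one:

- (a) R can find $M_b$ by itself, since $R+R_J<I(X_s;Y_r|X_r,U)$.
- (b) D can find $M_{b-1}$, since $R+R_J+R_K<I(X_r;Y_d|Q)$.
- (c) From E's output $Y_e(b)$ in block $b$, one can find $J_{b-1}$ given $W$, and $K_b$ given $M$.

Let $Y_e(<b)$ denote E's earlier outputs. By (c) and Fano's inequality,
$$I(W;Y_e^{Ln}|\mathcal C)=\sum_b I(M;Y_e(b)|Y_e(<b),\mathcal C)-(L-2)nR_J+o(n).$$
Again by (c), term $b$ of the sum is at most
$$I(M_{b-1},K_b;Y_e(b)|\mathcal C)-H(K_b|M,Y_e(<b),\mathcal C)+o(n).$$
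With probability tending to one, the relay's codeword satisfies
$$\sum_i D_{KL}\big(p(y_e|X_{r,i})\,\|\,p(y_e|Q_i)\big)\le n\big(I(X_r;Y_e|Q)+\delta\big).$$
Condition on whether this holds, and bound the entropy of the indices by $O(n)$ when it fails. This gives
$$I(M_{b-1},K_b;Y_e(b)|\mathcal C)\le n\big(I(X_r;Y_e|Q)+\delta\big)+o(n).$$
Consequently, if every block satisfies
$$H(K_b|M,Y_e(<b),\mathcal C)\ge n(R_K-\zeta)-o(n), \tag{8}$$
then
$$\frac1{Ln}I(W;Y_e^{Ln}|\mathcal C)\le\zeta+3\delta+\frac{2R_J}{L}+o(1). \tag{9}$$
For the present code, (8) holds with $\zeta=0$.

Now remove the genie. In the Gaussian case, also append one silent block, and let a node fall silent before it would exceed its energy budget. These changes affect the system with vanishing probability, so reliability and (9) persist by (5). Markov's inequality gives a fixed codebook with vanishing errors at R and D and leakage at most $1+\delta$ times the average. The code satisfies (6). Letting $\delta\to0$ and $L\to\infty$ slowly with $n$ proves achievability.

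#### 2) The converse approach

Take DF codes of rate $R$. Beside the actual system, run an ideal one with the same $\Omega$, $\Theta$ and channel noise, in which the relay sends
$$\tilde X_{r,i}=f_i(D^i,\Theta).$$
In the Gaussian case, first redefine $f_i$ to be zero whenever the energy budget would be exceeded. This does not affect the actual code.

The two systems agree outside $F=\{\hat D^n\ne D^n\}$. By Fano's inequality, (5) and degradedness,
$$nR-o(n)\le I(W;\tilde Y_d^n|\tilde Y_e^n)\le I(\Omega;\tilde Y_d^n|\tilde Y_e^n). \tag{10}$$

Put $Q_i=\tilde Y_e^{i-1}$ and $U_i=(Q_i,D^i)$. The pair $(Q_i,\tilde X_{r,i})$ is a function of $D^i$, $\Theta$ and the second-hop noise. Given $D^i$, it is therefore independent of $X_{s,i}$. Hence $(Q_i,U_i,X_{s,i},\tilde X_{r,i})$ is a policy, whose values we call $A_i$ and $B_i$. The uniform mixture of these policies is feasible.

Since the second hop is memoryless, the right side of (10) is at most
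$$I(\tilde X_r^n;\tilde Y_d^n|\tilde Y_e^n)\le\sum_i I(\tilde X_{r,i};\tilde Y_{d,i}|\tilde Y_{e,i},Q_i)=\sum_iB_i.$$
For the other bound we must pass between the two systems.

*Claim 1:* We have
$$I(\Omega;\tilde Y_d^n)\le\sum_i I(X_{s,i};\tilde Y_{r,i}|\tilde X_{r,i},D^i)+o(n).$$

*Proof:* See Appendix I.

By the conditional independence above, $D^i$ may be replaced by $U_i$ in Claim 1. Since $D^i$ is a function of $\Omega$, we also have
$$I(\Omega;\tilde Y_e^n)\ge\sum_i I(U_i;\tilde Y_{e,i}|Q_i).$$
The right side of (10) equals $I(\Omega;\tilde Y_d^n)-I(\Omega;\tilde Y_e^n)$, so it is at most $\sum_iA_i+o(n)$. This proves (7). ∎

Taking $U=Q$ to be a public schedule recovers fixed-schedule DF as in [12]. Taking $U=X_r$ and $Q$ constant recovers the DF rate of [8] without channel prefixing.

### B. Unrestricted Relaying

**Theorem 2.** *Consider the Gaussian half-duplex channel (3) with any $\gamma,P_s,P_r>0$. Then*
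$$C_s>C_{DF}\quad\text{if and only if}\quad 0<\beta<\alpha.$$

*Proof:* We distinguish three cases.

*Case $\beta\ge\alpha$:* The eavesdropper can simulate the destination's output, so both rates are zero.

*Case $\beta=0$:* With $U=X_r$ and $Q$ constant, (7) gives the cut-set bound $\sup\min\{I(X_s;Y_r|X_r),I(X_r;Y_d)\}$. Hence $C_s=C_{DF}$.

*Case $0<\beta<\alpha$:* For a policy, define the source power and the listening probability given $U$ by
$$s=E\big[|X_s|^2\,\big|\,U\big],\qquad \theta=\Pr(X_r=0|U).$$
Replacing $X_s$ by $\sqrt s\,G$, with $G\sim\mathcal{CN}(0,1)$, cannot decrease $A$ and leaves $B$ unchanged. We assume this form from now on, so that
$$I(X_s;Y_r|X_r,U)=E[\theta\log(1+\gamma s)].$$
Put
$$\bar\theta=E\theta,\qquad \Delta=E\Big[\theta(1-\theta)\frac{\gamma s}{1+\gamma s}\Big],\qquad B_{\max}=\log\frac{1+\alpha P_r}{1+\beta P_r}.$$
Thus $\Delta>0$ means that the source sometimes transmits without knowing whether the relay is listening.

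#### 1) A code with an undecodable preview

Fix $\sigma>0$ and $0<\kappa<1$. Define
$$S_{b,i}=\operatorname{sign}\big(|G_{b,i}(M_b)|^2-\log2\big).$$
These fair signs mark the stronger symbols of the source's codeword in block $b$. We change the code of Section III-A in three ways.

- In block $b-1$, the source adds $\sigma S_{b,i}$ to its $i$th symbol.
- After decoding $M_{b-1}$, the relay subtracts the main codeword from its observation. If it listened at position $i$, it sets $T_{b,i}$ to the sign of the real part of the remainder. Otherwise, and for $b=1$, $T_{b,i}$ is a private fair sign.
- In block $b$, the relay chooses $K_b=k$ with probability proportional to $\prod_i p\big(T_{b,i}\,|\,U_i(M_{b-1}),X_{r,i}(M_{b-1},k)\big)$, where
$$p(t|u,x_r)=\tfrac12\big[1+\kappa t\,(\mathbf 1\{x_r=0\}-\theta(u))\big],\qquad t=\pm1. \tag{11}$$

The relay still sends a word of the same codebook. It now prefers words that make it listen where the source's symbols are likely to be strong.

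*Claim 2:* Suppose that $Es+\sigma^2\le P_s$, $E|X_r|^2\le P_r$ and $\kappa^2<I(X_r;Y_e|U)$. With $\tau=\operatorname{erf}(\sigma\sqrt\gamma)$,
$$C_s\ge\min\big\{A+\kappa\tau\bar\theta\Delta\log2-\gamma\sigma^2,\;B\big\}-\tau^2. \tag{12}$$

*Proof:* See Appendix II.

#### 2) Comparison with the best DF code

The bound (12) helps only if $\Delta>0$. A policy can have $\Delta=0$, for instance by sharing the whole schedule with the source. The next claim shows that such policies are not optimal.

*Claim 3:* If $0<\beta<\alpha$, the supremum in (7) is positive and is attained by a policy with $\Delta>0$ and $B<B_{\max}$.

*Proof:* See Appendix III.

Take this policy. Since $\Delta>0$, the input $X_r$ is not a function of $U$, and so $I(X_r;Y_e|U)>0$. Fix $\kappa\in(0,1)$ with $2\kappa^2<I(X_r;Y_e|U)$, and set
$$c=2\sqrt{\gamma/\pi}\;\kappa\bar\theta\Delta\log2>0,\qquad \eta=\frac{c\sigma}{2A}.$$

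Mix in, with weight $\eta$, the policy in which $U$ is constant, the source is silent and $X_r\sim\mathcal{CN}(0,P_r)$. This multiplies $A$, $\bar\theta$, $\Delta$ and $Es$ by $1-\eta$, and changes $B$ to $B+\eta(B_{\max}-B)$. For small $\sigma$ we have $\eta<1/2$ and $\sigma^2\le\eta P_s$, so Claim 2 applies to the mixture.

Since $\tau=2\sigma\sqrt{\gamma/\pi}+O(\sigma^3)$, we obtain
$$C_s\ge\min\Big\{A+\frac{c\sigma}2,\;B+\frac{c\sigma}{2A}(B_{\max}-B)\Big\}-O(\sigma^2).$$
For small $\sigma$ this exceeds $\min\{A,B\}=C_{DF}$. ∎

## IV. Size of the Loss

Theorem 2 rests on a small perturbation. This section shows that in other degraded channels DF can lose a large part of the secrecy capacity.

### A. Two-Hop Channels

**Theorem 3.** *Every channel covered by Theorem 1 satisfies $C_s\le2C_{DF}$. There are finite-alphabet channels (2), indexed by $N\to\infty$, with*
$$C_s\ge\log N-O(\log\log N),\qquad C_{DF}\le\tfrac12\log N+O(\log\log N).$$

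*Proof:* Let $C_1$ be the capacity of the first hop under the best fixed $x_r$, and let $C_2$ be the secrecy capacity of the second hop. The cut-set bound gives $C_s\le C_1$. Viewing S and R together as one stochastic encoder gives $C_s\le C_2$. Sharing time equally between the two optimal inputs, with $U=Q$, gives $A\ge C_1/2$ and $B\ge C_2/2$. This proves the first assertion.

*The channel.* Write $[N]=\{1,\dots,N\}$, and put
$$\ell=\log N,\qquad d=\lceil N^2/\ell\rceil,\qquad \rho=d/N^2,\qquad K=\lceil10\ell^2\rceil.$$
We use a counting argument familiar from two-source extractors [19]. For each $x\in[N]$, choose independently a uniform $d$-subset $\Gamma(x)$ of $[N^2]$. Call $x$ and $a$ adjacent if $a\in\Gamma(x)$.

The Chernoff bound also holds for sampling without replacement. So a fixed $K\times K$ rectangle contains more than $2\rho K^2$ adjacent pairs with probability at most $e^{-\rho K^2/3}$. There are at most $N^{3K}$ rectangles, so we can fix $\Gamma$ for which none does.

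A law whose atoms are at most $1/K$ is a mixture of uniform laws on $K$-sets. Hence the product of two such laws gives adjacent pairs mass at most $2\rho$. The same holds for subprobability measures with such atoms, since they are dominated by such laws.

The inputs are $X_s=(x,x')\in[N]^2$ and $X_r=(a,c)\in[N^2]\times[N]$. The outputs are as follows.

- R receives $(v,a')$. Here $v=x$ if $a\in\Gamma(x)$, and $v$ is an erasure otherwise. The symbol $a'$ is uniform on $\Gamma(x')$.
- D receives $(a,c)$.
- E receives $c$, and receives $a$ erased with probability $1/2$.

*An unrestricted code.* The source sends independent uniform symbols $x_i$, together with $x_i'=x_{i+1}$. The relay repeats what it received, setting $a_{i+1}=a_i'$. After one initial use, it thereby learns every $x_i$.

Consider a block of length $n$. Given $x^n$ and E's view of $a^n$, the erased symbols are independent and each is uniform on $d$ values. By privacy amplification [20], R and D can hash $a^n$ into a key of any rate below $\frac12\log d$. This key is asymptotically uniform and independent of $x^n$ and of that view.

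In the next block, the relay uses $c$ to send a matching number of the symbols $x_i$ under a one-time pad. The leakage per block is at most $I(x^n;a^n)+o(n)\le n\log\ell+o(n)$. By (4),
$$C_s\ge\tfrac12\log d-\log\ell\ge\ell-\tfrac32\log\ell.$$

*DF codes.* Every policy satisfies
$$B=\tfrac12H(a|c,Q),\qquad I(U;Y_e|Q)\ge\tfrac12I(U;a|c,Q),\qquad I(X_s;Y_r|X_r,U)\le H(v|U)+\log\ell.$$
Therefore
$$A+B\le H(v|U)+\tfrac12H(a|U)+\log\ell.$$

Condition on $U=u$, so that $x$ and $a$ are independent. Call a value heavy if its probability exceeds $1/K$, and light otherwise. Let $r$ be the probability that $a$ is heavy. Then $v$ equals a light value of $x$ with probability at most $r+2\rho$. Each variable has fewer than $K$ heavy values, so
$$H(a|U=u)\le\log(2K)+2(1-r)\ell,\qquad H(v|U=u)\le\log(2K)+(r+2\rho)\ell.$$
It follows that $A+B\le\ell+O(\log\ell)$. Theorem 1 completes the proof. ∎

### B. Channels with a Direct Link

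Consider the full-duplex degraded Gaussian relay channel of [5], followed by a degraded eavesdropper:
$$Y_r=X_s+Z_1,\qquad Y_d=Y_r+X_r+Z_2,\qquad Y_e=Y_d+Z_3. \tag{13}$$
The noises $Z_j\sim\mathcal{CN}(0,N_j)$ are independent, with $N_j>0$. Codes and power constraints are as in Section II.

**Theorem 4.** *For the channel (13),*
$$C_{DF}\le\log\Big(1+\frac{N_3}{N_1+N_2}\Big)\quad\text{at all powers},$$
*whereas*
$$\lim_{P_r\to\infty}C_s=\min\Big\{\log\Big(1+\frac{P_s}{N_1}\Big),\;\log\Big(1+\frac{N_3}{N_2}\Big)\Big\}.$$

For example, let $N_1=N_3=1$. No DF code then exceeds one bit per use, while $C_s$ is arbitrarily large for small $N_2$ and large powers.

*Proof:* For a DF code, pass to the ideal system of Section III-A. Its input $X_s^n+\tilde X_r^n$ is independent of all the noise. By (5), it is a reliable and secure code for the Gaussian wiretap channel with noise variances $N_1+N_2$ and $N_1+N_2+N_3$. The first bound follows from [3].

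For an unrestricted code, the Markov chain $W\to Y_r^n\to Y_d^n$ gives the first term of the minimum as an upper bound. The second term follows from [3], because $(W,Y_r^n+X_r^n)$ is independent of $(Z_2^n,Z_3^n)$.

For achievability, the relay cancels the direct path, in the spirit of leakage neutralization [21]. Fix $c>1$. In each frame of $m$ uses, the relay sets
$$V_0=0,\qquad V_i=Y_{r,i}-cV_{i-1},\qquad X_{r,i}=X_i'-cV_{i-1},$$
where $X'$ is its own codeword. Then
$$Y_d^m=X'^m+V^m+Z_2^m,\qquad V^m=(\mathbf I+c\mathbf J)^{-1}Y_r^m,$$
where $\mathbf J$ is the lower shift matrix.

The matrix $\mathbf J$ has $m-1$ singular values equal to one. Hence $(\mathbf I+c\mathbf J)^{-1}$ has $m-1$ singular values at most $1/(c-1)$. Let the source signal in the corresponding right singular subspace, and let $X'$ lie in the corresponding left singular subspace. The remaining output coordinate contains only independent noise. In the useful coordinates, $V$ has power at most
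$$\eta=(P_s+N_1)/(c-1)^2.$$

Over blocks of many frames, the source uses an ordinary channel code. The relay decodes, and forwards in the next block with a random Gaussian wiretap code of power $P'$. The disturbance $V$ in that block is independent of the relay's codebook and codeword. Nearest neighbor decoding therefore supports every total rate below $\log(1+P'/(N_2+\eta))$ per useful coordinate [22].

For $c$ large, split $Z_3=Z_3'+Z_3''$ into independent Gaussian parts, where $Z_3''$ has variance $\sqrt\eta$. Give E both $X'+Z_2+Z_3'$ and $V+Z_3''$. Design the wiretap code against the first signal. The second adds at most $\log(1+\sqrt\eta)$ to the leakage per useful coordinate.

For fixed $m,c,P'$, a finite relay power suffices, and truncation enforces it on an event of vanishing probability. By (4), for all large $P_r$,
$$\frac{m}{m-1}C_s\ge\min\Big\{\log\Big(1+\frac{P_s}{N_1}\Big),\;\log\frac{1+P'/(N_2+\eta)}{1+P'/(N_2+N_3-\sqrt\eta)}\Big\}-\log(1+\sqrt\eta).$$
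Letting $c$, $P'$ and $m$ grow completes the proof. ∎

The outer bound of [8, Theorem 1] cannot be applied to (13). Its auxiliary variables contain future outputs of E. These depend through the relay on the present noise $Z_1$, so the required Markov chain fails.

## V. Conclusion

We determined the largest secrecy rate of DF codes for finite-alphabet and Gaussian half-duplex two-hop channels with a degraded eavesdropper. In the Gaussian channel with free switching and block power constraints, this rate is below the secrecy capacity whenever the eavesdropper's gain is positive and smaller than the destination's. The worst-case loss is a factor of two for finite-alphabet two-hop channels, and is unbounded with a direct link. Thus degradedness alone does not make DF optimal for secrecy. The exact secrecy capacity of (3), and the size of its gap to $C_{DF}$, remain open.

## Appendix I: Proof of Claim 1

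Let $\epsilon=\Pr(F)$, so that $\epsilon\to0$. For finite alphabets, $I(\Omega;\tilde Y_d^n|F)=O(n)$.

In the Gaussian case, the maximum entropy bound gives
$$h(\tilde Y_d^n|F)\le n\log\frac{\pi e(1+\alpha P_r)}{\epsilon}.$$
Given $\Omega$, $\Theta$ and $F$, the density of $\tilde Y_d^n$ is at most $\pi^{-n}/\Pr(F|\Omega,\Theta)$. Jensen's inequality then gives
$$h(\tilde Y_d^n|\Omega,\Theta,F)\ge n\log\pi+\log\epsilon.$$
So in both cases $\epsilon I(\Omega;\tilde Y_d^n|F)=o(n)$.

By (5), data processing and the memoryless first hop,
$$I(\Omega;\tilde Y_d^n)-o(n)\le I(\Omega;Y_d^n)\le I(\Omega;Y_r^n|\Theta)\le\sum_iI(X_{s,i};Y_{r,i}|X_{r,i},\hat D^i).$$

Let $F_i$ be the indicator of $\hat D^i\ne D^i$. It is independent of the channel noise at time $i$. Conditioning term $i$ on $F_i$ costs at most $H(F_i)$, and these costs add up to $o(n)$.

On $F_i=0$ the two systems agree at time $i$. This event therefore contributes at most
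$$I(X_{s,i};\tilde Y_{r,i}|\tilde X_{r,i},D^i,F_i)\le I(X_{s,i};\tilde Y_{r,i}|\tilde X_{r,i},D^i).$$

The event $F_i=1$ contributes $O(\epsilon)$ for finite alphabets, and at most $\epsilon\log(1+\gamma E|X_{s,i}|^2/\epsilon)$ in the Gaussian case. By concavity these contributions add up to $o(n)$. ∎

## Appendix II: Proof of Claim 2

Let $R>0$ be smaller than the minimum in (12). If no such $R$ exists, there is nothing to prove. Use the rates of Section III-A, with $\delta$ so small that $R_K>\kappa^2$. Draw one extra source codebook to define the preview sent in block $L$. We again analyze the genie-aided system.

*Law of the relay's codeword.* Let $\Lambda$ be the set of positions at which R listened in block $b-1$. For $i\in\Lambda$,
$$T_{b,i}=\operatorname{sign}\big(\sigma\sqrt\gamma\,S_{b,i}+\operatorname{Re}Z_{r,i}(b-1)\big).$$
Neither $\Lambda$ nor $Y_e(<b)$ depends on the codebooks of block $b$ or on the noise $Z_r(b-1)$.

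Write $G_i=G_{b,i}(M_b)$. Given $(M,\Lambda,\mathcal C_b)$, the pairs $(G_i,T_{b,i})$ are independent across $i$, and
$$E[T_{b,i}|G_i,\Lambda]=\tau S_{b,i}\,\mathbf 1\{i\in\Lambda\}. \tag{14}$$
In particular, $T_b^n$ is uniform and independent of $(M,\Lambda,\mathcal C_b)$.

Under the single-letter law defined by (11), $T$ is uniform and independent of $(Q,U)$. Moreover,
$$\Pr(X_r=0|U,T)=\theta+\kappa T\theta(1-\theta). \tag{15}$$
A sign with mean $z$ has divergence at most $z^2$ from a fair sign. Hence $I(X_r;T|U)\le\kappa^2<R_K$.

We now use the conditional soft covering lemma [16], [18]. It states that if $R_K>I(X_r;T|U)$, then a uniformly chosen codeword sent through $p(t|u,x_r)$ produces a law whose expected total variation distance from $\prod_ip(t_i|U_i)$ tends to zero.

The relay's rule is exactly the posterior law of the index in this experiment. So the law of $(M,\mathcal C_b,K_b,T_b^n)$ is within $o(1)$ of a reference law, in which $K_b$ is uniform and independent and $T_b^n$ is drawn through (11). Thus (b), (c) and the laws of large numbers for the relay's codeword remain valid. In addition,
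$$H(K_b|M,\mathcal C_b)=nR_K-o(n),\qquad |\Lambda|/n\to\bar\theta\ \text{ in probability}. \tag{16}$$

*Decoding at the relay.* For each candidate codeword, the relay sums over its listening positions the score
$$\imath=\log(1+\gamma s)+\frac{|Y_r|^2}{1+\gamma s}-\big|Y_r-\sqrt{\gamma s}\,G\big|^2.$$
A wrong codeword is independent of $(U^n,X_r^n,Y_r^n)$, and averaging $e^{\imath}$ over an independent $G$ gives one. Its total score therefore exceeds $nR'$ with probability at most $e^{-nR'}$.

For the true codeword, $Y_r-\sqrt{\gamma s}\,G$ consists of fresh noise and the next preview. It is independent of $(U,X_r,G)$, with mean zero and variance $1+\gamma\sigma^2$. Averaging the score over it gives
$$\log(1+\gamma s)+\frac{\gamma s}{1+\gamma s}\big(|G|^2-1-\gamma\sigma^2\big). \tag{17}$$

The choice of $K_b$ depends on $(\Lambda,G^n)$ only through $T_b^n$. Under the reference law and given $\Lambda$, the positions are therefore independent, with the Markov chain $G_i\to T_{b,i}\to(U_i,X_{r,i})$. By (14) and (15),
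$$\Pr(X_{r,i}=0|U_i,G_i,\Lambda)=\theta+\kappa\tau\theta(1-\theta)S_{b,i}\,\mathbf 1\{i\in\Lambda\}.$$
Since $|G_i|^2$ is exponential with median $\log2$, we have $ES_{b,i}=0$ and $E[S_{b,i}|G_i|^2]=\log2$.

Multiply (17) by the listening probability, and apply the law of large numbers on $\Lambda$ and on its complement. The true score, divided by $n$, converges in probability to a number at least
$$E[\theta\log(1+\gamma s)]+\kappa\tau\bar\theta\Delta\log2-\gamma\sigma^2.$$
This exceeds $R+R_J$, so the relay decodes $M_b$ reliably.

*Leakage.* Given $(M,Y_e(<b),\mathcal C,\Lambda)$, the signs $T_{b,i}$ are independent, with means of magnitude at most $\tau$. Their conditional entropy is thus at least $n(\log2-\tau^2)$. Since $K_b$ is drawn from $(T_b^n,M_{b-1},\mathcal C_b)$ alone, data processing gives
$$I\big(K_b;Y_e(<b),\mathcal C\,\big|\,M,\mathcal C_b\big)\le I\big(T_b^n;Y_e(<b),\mathcal C,\Lambda\,\big|\,M,\mathcal C_b\big)\le n\tau^2.$$
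Together with (16), this proves (8), and hence (9), with $\zeta=\tau^2$.

The source's empirical power tends to $Es+\sigma^2\le P_s$. Remove the genie, enforce the energy budgets and fix a codebook as in Section III-A. Applying (4), and letting $\delta\to0$ and $L\to\infty$, gives (12). ∎

## Appendix III: Proof of Claim 3

For a law $\xi$ on $\mathbb C$, let $e(\xi)$ be its second moment. Let $I_g(\xi)=I(X;\sqrt gX+Z)$, where $X\sim\xi$ and $Z\sim\mathcal{CN}(0,1)$ are independent.

A value of $U$ matters only through its *state* $(s,\xi)$, where $\xi$ is the conditional law of $X_r$. A value of $Q$ matters only through its *mode* $m$, the conditional law of the state. With $\bar\xi=\int\xi\,dm$, a mode has values
$$A(m)=\int\Phi\,dm-I_\beta(\bar\xi),\qquad B(m)=I_\alpha(\bar\xi)-I_\beta(\bar\xi),$$
where
$$\Phi(s,\xi)=\xi(\{0\})\log(1+\gamma s)+I_\beta(\xi).$$
By Carathéodory's theorem, five modes suffice to reproduce $A$, $B$ and the two powers of any policy.

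*Step 1: An optimal policy exists.* Take a maximizing sequence of five-mode policies whose weights converge. A mode of weight $w$ contributes at most $w\log(1+\gamma P_s/w)$ to $A$, and at most $w\log(1+\alpha P_r/w)$ to $B$. Modes with $w\to0$ can therefore be dropped in the limit. The other modes have bounded powers.

Give the laws $\xi$ the weak topology. The function $s+e(\xi)$ is lower semicontinuous and has compact sublevel sets. By Prokhorov's theorem, the remaining modes converge along a subsequence, and the limit policy is feasible.

Each $I_g$ is continuous on sets of bounded second moment. Indeed, the output densities converge pointwise, are uniformly bounded and have bounded second moments. These conditions imply convergence of differential entropy [23]. Hence the terms $I_g(\bar\xi)$ converge.

The map $\xi\mapsto\xi(\{0\})$ is upper semicontinuous, and $\Phi$ grows at most logarithmically in $s+e(\xi)$. So, for every $\epsilon>0$, the function $\Phi-\epsilon(s+e(\xi))$ is upper semicontinuous and bounded above. Here we give it the value $-\infty$ when $e(\xi)=\infty$. The portmanteau theorem, followed by $\epsilon\to0$, shows that $\int\Phi\,dm$ does not drop in the limit. The limit policy is therefore optimal.

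*Step 2: Neither hop works at its own capacity.* A fixed half-duplex schedule shows that $C_{DF}>0$. Thus the optimal policy has $A,B>0$, which forces $0<\bar\theta<1$. By Jensen's inequality,
$$A\le\bar\theta\log(1+\gamma P_s/\bar\theta)<\log(1+\gamma P_s).$$

For $B$ we use linear estimation, as in [12]. Suppose $E|X_r|^2\le v$, and let $cY_e$ be the best linear estimate of $Y_d$ under the input $\mathcal{CN}(0,v)$. Then
$$I(X_r;Y_d|Y_e)\le h(Y_d-cY_e)-h(Z_d|Z_e)\le\log\frac{1+\alpha v}{1+\beta v}. \tag{18}$$
The error $Y_d-cY_e$ is a nonzero multiple of $X_r$ plus independent Gaussian noise. Equality therefore requires $X_r\sim\mathcal{CN}(0,v)$. Our $X_r$ has an atom at zero, so
$$B\le I(X_r;Y_d|Y_e)<B_{\max}.$$

*Step 3: Multipliers.* The vectors $(A,B,Es,E|X_r|^2)$ form a convex set, and the silent policy meets both power constraints strictly. By Lagrange duality there are $\lambda\in[0,1]$ and $\mu,\nu\ge0$ such that every policy satisfies
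$$\lambda A+(1-\lambda)B-\mu(Es-P_s)-\nu(E|X_r|^2-P_r)\le C_{DF}.$$
Apply this to the two policies that use only one hop, at full power. Step 2 then gives $0<\lambda<1$.

The optimal policy attains equality. Hence each of its modes maximizes
$$\mathcal L(m)=\int\big[\lambda\Phi-\mu s-\nu e(\xi)\big]dm+(1-\lambda)I_\alpha(\bar\xi)-I_\beta(\bar\xi).$$
One of these modes has relay power $v>0$. Silencing its relay does not decrease $A(m)$, so maximality requires $(1-\lambda)B(m)\ge\nu v$. By (18), $B(m)<(\alpha-\beta)v$. Therefore
$$\nu<(1-\lambda)(\alpha-\beta). \tag{19}$$

*Step 4: Reduction when $\Delta=0$.* Suppose that $\Delta=0$, and take a mode of the optimal policy with $A(m)>0$. States with $s\,\xi(\{0\})>0$ have positive mass in this mode. Since $\Delta=0$, almost all of them have $\xi=\delta_0$.

Call the states with $\xi=\delta_0$ *listening states*, and let their mass be $1-w>0$. Let $\bar c<\infty$ be the average of $\log(1+\gamma s)$ over them.

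If $w>0$, merge all other states into a single state $(0,\xi_1)$, where $\xi_1$ is their average relay law. By concavity of $I_\beta$, this does not decrease $\mathcal L$. We thus have a maximizer with
$$\bar\xi=(1-w)\delta_0+w\xi_1.$$

We will perturb this maximizer. Let $f_{g,\xi}$ be the output law at gain $g$, and put
$$d_g(x;\xi)=D_{KL}(f_{g,\delta_x}\|f_{g,\xi}).$$
This function is continuous in $x$. By convexity, it is at most $g\int|x-x'|^2d\xi(x')$. For laws $\xi,\xi'$ of finite second moment and $\xi_\epsilon=\xi+\epsilon(\xi'-\xi)$,
$$I_g(\xi_\epsilon)=I_g(\xi)+\epsilon\int d_g(x;\xi)\,d(\xi'-\xi)+o(\epsilon). \tag{20}$$
Indeed, the remainder equals $-D_{KL}(f_{g,\xi_\epsilon}\|f_{g,\xi})$. It is $o(\epsilon)$ because $D_{KL}(f_{g,\xi'}\|f_{g,\xi})$ is finite [24, Ch. 2].

*Step 5: The support of $\bar\xi$ is bounded.* This is clear if $w=0$. Otherwise, let $x\ne0$ lie in the support of $\xi_1$. Let $\rho$ be $\xi_1$ conditioned on a small disc about $x$ that excludes zero. In the listening states and the merged state, respectively, make the changes
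$$\delta_0\to\delta_0+\frac{\epsilon}{1-w}(\rho-\delta_0),\qquad \xi_1\to\xi_1+\frac\epsilon w(\delta_0-\rho).$$
These leave $\bar\xi$ and both powers unchanged. Since $\lambda>0$, maximality and (20) give
$$-\bar c+\int\big[\beta|x'|^2-d_\beta(x';\xi_1)\big]d\rho(x')+d_\beta(0;\xi_1)\le0.$$
Shrinking the disc, we obtain
$$\beta|x|^2-d_\beta(x;\xi_1)\le\bar c. \tag{21}$$

For any support point $x_0$, keep only the part of $\xi_1$ in the unit disc about $x_0$ when bounding the output density from below. This gives
$$d_\beta(x;\xi_1)\le\beta(|x-x_0|+1)^2+\text{const}(x_0).$$

If the support were unbounded, it would contain points $x_k$ with $|x_k|\to\infty$ and $x_k/|x_k|\to z$. Choose $x_0$ among them with $\operatorname{Re}(x_0z^*)>2$. Then $|x_k|-|x_k-x_0|\to\operatorname{Re}(x_0z^*)$. Since $\beta>0$, the left side of (21) tends to infinity along $x_k$. This is impossible, so the support is bounded.

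*Step 6: A rare strong symbol improves the mode.* Let the support of $\bar\xi$ lie in $\{|x|\le r\}$. The output density at gain $g$ is then at most $\pi^{-1}\exp\big(-(\{|y|-\sqrt g\,r\}^+)^2\big)$. Jensen's inequality and the convexity bound of Step 4 give, for $|x|\ge r$,
$$g(|x|-r)^2-1\le d_g(x;\bar\xi)\le g(|x|+r)^2.$$

In the listening states alone, replace $\delta_0$ by $\delta_0+\frac{\epsilon}{1-w}(\delta_x-\delta_0)$. By (20), as $|x|\to\infty$ the derivative of $\mathcal L$ at $\epsilon=0$ is
$$(\lambda\beta-\nu)|x|^2+(1-\lambda)d_\alpha(x;\bar\xi)-d_\beta(x;\bar\xi)+O(1)=\big[(1-\lambda)(\alpha-\beta)-\nu\big]|x|^2+O(|x|).$$
By (19), this is positive for large $|x|$, contradicting maximality. Hence $\Delta>0$. ∎
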